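\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\trunc}{\operatorname{trunc}}

\title{Deterministic streaming approximation in tree tensor network format:\\ a sharp threshold in the decay of the singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

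\begin{abstract}
Streaming methods such as the tree tensor network Nystr\"om algorithm are accurate when their random sketch is independent of the tensor. We determine when one fixed sketch can serve all tensors at once. For every tree of bounded degree and every prescribed decay of the singular values of the matricizations, we find the smallest worst-case error of $m$ linear measurements, up to factors in $m$ and in the error that are polylogarithmic in the number $N$ of entries. For decay $i^{-\alpha}$ and fixed mode size there is a sharp threshold: $\alpha=3/2$ for tensor trains and $\alpha=2$ for complete binary trees. At and above it, a sketch of size polynomial in the order $d$ and in the inverse accuracy suffices. Below it, every deterministic algorithm for arbitrarily long streams of small entrywise updates, linear or not, needs memory exponential in $d$ to reach a small constant error. We also give a Nystr\"om-type recovery algorithm that runs in time polynomial in $N$. Up to polylogarithmic factors, it is optimal for the Tucker format of fixed order under every decay, for tensor trains when $\alpha\ge5/2$, and for complete binary trees when $\alpha\ge7/2$. Between these values and the threshold we obtain polynomial time only with a sketch of subexponential size. Fixed Khatri--Rao sketches need exponential size under every algebraic decay. Our sketches come from a single random draw and are not explicit.
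\end{abstract}

\section{Introduction}

A tensor of order $d$ has exponentially many entries, but it can be compressed when the singular values of suitable matricizations decay. The Tucker, tensor train (TT) and hierarchical Tucker formats all rely on this fact, and all are tree tensor networks (TTN). When the tensor is held in memory, the hierarchical SVD \cite{Gra} computes a quasi-optimal approximation, and any square-summable algebraic decay gives an algebraic rate of convergence \cite{SU}.

Often the tensor is not held in memory and arrives as a stream of additive updates. One then keeps a small linear sketch and recovers an approximation at the end. Methods of this kind extend the generalized Nystr\"om approximation \cite{Nak} to the Tucker format \cite{Sun,BR,Has}, to tensor trains \cite{KVV} and, in the tree tensor network Nystr\"om method (TTNN) of Bucci and Verzella \cite{BV}, to arbitrary trees. Related guarantees, including ones for structured sketches, appear in \cite{MWZ,CDF,CEMT}.

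These guarantees fix the tensor first and draw the dimension reduction matrices (DRMs) afterwards. The deterministic bound in \cite{BV} is valid for general DRMs, but its constants depend on the tensor and are controlled only in probability. The order matters when DRMs are reused in an iteration, because later iterates then depend on them, and linear sketches can fail on such inputs \cite{HW,WZ}. This raises a basic question: \emph{how fast must the singular values decay for a deterministic streaming method to exist?}

This paper answers the question. Let $D(r)$ be the number of parameters of a network of rank $r$, and suppose that in every matricization the singular values from the $r$th on have Euclidean norm at most $\eps_r$, with $\eps_1=1$. For trees of bounded degree, the best worst-case error of $m$ fixed linear measurements is
\begin{equation}\label{eq:w}
w_m=\min\Big\{1,\ \sup_{r:\,D(r)\ge m}\eps_r\sqrt{D(r)/m}\Big\},
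\end{equation}
up to factors in $m$ and in the error that are polylogarithmic in the number $N$ of entries (Theorem~\ref{thm:width}). A randomized sketch pays only for the first rank that it cannot store. A deterministic one pays for all higher ranks, with growing weights. The lower bound extends to nonlinear algorithms with bounded memory (Theorem~\ref{thm:stream}).

For singular values bounded by $i^{-\alpha}$, with $\alpha>1/2$, the supremum in \eqref{eq:w} changes behavior at $\alpha=(\Delta+1)/2$, where $\Delta$ is the largest degree in the tree. The table gives the memory for a small accuracy $\eta$, with $\alpha$ and the mode size fixed (Corollaries~\ref{cor:threshold} and~\ref{cor:fast}). Polynomial time always means polynomial in $N$.
\begin{center}
\begin{tabular}{c|c|l}
TT, $\Delta=2$ & binary, $\Delta=3$ & memory of a deterministic method\\ \hline
$\alpha<3/2$ & $\alpha<2$ & at least $e^{cd}$\\
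$\alpha\ge3/2$ & $\alpha\ge2$ & $\mathrm{poly}(d)\,\eta^{-\Delta/(\alpha-1/2)}$, with no bound on the time;\\
 & & $\exp\big(O(\sqrt{d\log(d/\eta)})\big)$ in polynomial time\\
$\alpha\ge5/2$ & $\alpha\ge7/2$ & $\mathrm{poly}(d)\,\eta^{-\Delta/(\alpha-1/2)}$ in polynomial time
\end{tabular}
\end{center}
Randomized sketches of polynomial size work for every $\alpha>1/2$, so below the threshold randomness gives an exponential saving. For the Tucker format of fixed order there is no gap between the two kinds of recovery: our polynomial-time algorithm attains \eqref{eq:w}, up to polylogarithmic factors, for every decay. Whether polynomial size and polynomial time can be combined in the middle row remains open.

In the language of approximation theory, \eqref{eq:w} estimates Gelfand widths of the classes studied in \cite{SU}. The corresponding theory is classical for vectors \cite{Kas,CDD} and known for matrices \cite{CK}, where the threshold is $\alpha=1$. For tensors, the closest work is that of Rauhut, Schneider and Stojanac \cite{RSS}. They prove a restricted isometry property with nearly $D(r)$ random measurements, and they prove convergence of iterative hard thresholding under a condition that cannot be checked in advance. Modewise versions are given in \cite{INPR}. Forbes and Shpilka \cite{FS} recover tensors of exactly low canonical rank from deterministic noiseless measurements. None of these works identifies the decay that a fixed sketch needs.

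We borrow several tools. The trace argument in the lower bounds is used for vectors in \cite{CDD}. The passage from a streaming algorithm to a lattice is due to Ganguly \cite{Gan} and to Li, Nguyen and Woodruff \cite{LNW}. The covering argument follows \cite{RSS}, and repeating a weak recovery step on the residual is standard in sparse recovery \cite{GLPS}.

Section~\ref{sec:gauss} collects facts on Gaussian matrices, and section~\ref{sec:ttn} introduces the format and the tensor classes. Section~\ref{sec:limits} proves \eqref{eq:w} and the threshold. Section~\ref{sec:alg} describes the recovery algorithm, which is analyzed in section~\ref{sec:error}. Section~\ref{sec:structured} treats structured sketches, and section~\ref{sec:concl} lists what remains open.

\section{Singular values and Gaussian matrices}\label{sec:gauss}

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The letter $C$ denotes absolute constants, and $C_\alpha$ may depend on $\alpha$. For a matrix $B$ and an integer $h\ge0$, set
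\[
\|B\|_{[h]}=\sigma_{h+1}(B),\qquad \tau_h(B)=\Big(\sum_{i>h}\sigma_i(B)^2\Big)^{1/2}.
\]
These are the spectral and Frobenius distances from $B$ to the matrices of rank at most $h$. Hence
\begin{equation}\label{eq:weyl}
\begin{aligned}
\|B+B'\|_{[h+h']}&\le\|B\|_{[h]}+\|B'\|_{[h']},&
\|BB'\|_{[h+h']}&\le\|B\|_{[h]}\|B'\|_{[h']},\\
\tau_{h+h'}(B+B')&\le\tau_h(B)+\tau_{h'}(B'),&
\|B\|_{[h+h']}&\le\tau_h(B)/\sqrt{h'+1}.
\end{aligned}
\end{equation}

A \emph{Gaussian DRM} with $a$ columns has independent $\mathcal N(0,1/a)$ entries. We use two standard facts \cite{DS}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and it exceeds its mean by more than $\sqrt{2t}$ with probability at most $e^{-t}$. A standard Gaussian matrix of size $a\times b$, with $b\le a$, satisfies $\sqrt a-\sqrt b\le\mathbb E\sigma_b\le\mathbb E\sigma_1\le\sqrt a+\sqrt b$.

\begin{lemma}\label{lem:gauss}
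Let $X$ be a Gaussian DRM with $a$ columns, let $t>0$, and let $\ell=h+1$.
\begin{enumerate}
\item[(a)] For a fixed matrix $B$ and $i\ge0$, with probability at least $1-e^{-t}$,
\[
\tau_{i+h}(BX)\le\big(1+\sqrt{2t/(a\ell)}\big)\,\tau_i(B).
\]
\item[(b)] Let $E$ be fixed with $b\le a$ orthonormal columns, and let $\theta=\sqrt{b/a}+\sqrt{2t/(a\ell)}$. With probability at least $1-2e^{-t}$, at most $h$ of the $b$ singular values of $X^TE$ exceed $1+\theta$, and at most $h$ are below $1-\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $B'$ be $B$ minus a best approximation of rank $i+h$. Then $\|B'\|\le\tau_i(B)$, $\|B'\|_2\le\tau_i(B)/\sqrt\ell$ and $\tau_{i+h}(BX)\le\|B'X\|$. The last quantity has mean at most $\|B'\|$ and is $(\|B'\|_2/\sqrt a)$-Lipschitz in $\sqrt aX$.

(b) We may assume $h<b$. The matrix $\sqrt aX^TE$ is standard Gaussian. The average of its $\ell$ largest singular values is $\ell^{-1/2}$-Lipschitz by Mirsky's inequality, has mean at most $\sqrt a+\sqrt b$, and is at least $\sigma_\ell$. The average of the $\ell$ smallest is treated in the same way.
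\end{proof}

Finally, if $J$ independent events each have probability at most $\pi\le1$, then
\begin{equation}\label{eq:majority}
\mathbb P(\text{at least $\theta J$ of them occur})\le2^J\pi^{\theta J}.
\end{equation}

\section{Tree tensor networks}\label{sec:ttn}

We consider real tensors with $d\ge2$ modes, each of size at least $2$, and with $N$ entries in total. We put $\Lambda=\log_2N$.

\begin{definition}[index tree]
An index tree is a rooted tree, with at least two nodes, whose nodes are nonempty subsets of $\{1,\dots,d\}$. The root is the whole set, and the children of a node are disjoint proper subsets of it.
\end{definition}

As in \cite{BV}, the children need not cover their parent. The Tucker format corresponds to a tree of height one, and the TT format to the path $\{1\}\subset\{1,2\}\subset\cdots$. The hierarchical Tucker format corresponds to a binary tree with singleton leaves. Let $\nu$ be the number of nodes, so $\nu\le2d\le2\Lambda$. Let $\Delta$ be the largest degree of a node, counting its parent.

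For a node $v$, let $N_v$ be the product of the sizes of its modes. Put $\hat n_v=N_v/\prod_cN_c$, where $c$ always runs over the children of $v$. The matricization $T^v$ has size $N_v\times N/N_v$. We say that $T$ has rank at most $r$, and write $T\in\M_r$, if $T^v$ has rank at most $r$ for all $v\ne\rt$. The set $\M_r$ is a closed cone, and $\M_r+\M_{r'}\subset\M_{r+r'}$.

A tensor lies in $\M_r$ exactly when its vectorization is $U_{\rt}$ in a recursion
\begin{equation}\label{eq:rec}
U_v=\Big(I_{\hat n_v}\otimes\bigotimes_cU_c\Big)B_v,
\end{equation}
in which the core $B_v$ has $\min\{r,N_v,N/N_v\}$ columns. If $\|T\|\le1$, we can take $\|B_v\|_2\le1$ for all $v$: choose orthonormal bases of the ranges of the $T^v$, $v\ne\rt$, and pad them with zero columns. The cores have at most
\[
D(r)=\sum_vD_v(r),\qquad D_v(r)=\hat n_v\min\{r,N/N_v\}\prod_c\min\{r,N_c\}
\]
entries. For integers $k\ge1$ we have
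\begin{equation}\label{eq:Dfacts}
D(kr)\le k^\Delta D(r),\qquad D_v(r)\ge\min\{r,N_v\}\min\{r,N/N_v\}.
\end{equation}

Let $e_r(T)$ be the distance from $T$ to $\M_r$. The hierarchical SVD \cite{Gra} applies the projectors onto the $r$ leading left singular vectors of each $T^v$, parents before children. Its output $\trunc_r(T)\in\M_r$ satisfies
\begin{equation}\label{eq:hsvd}
\|T-\trunc_r(T)\|^2\le\sum_{v\ne\rt}\tau_r(T^v)^2\le\nu\,e_r(T)^2.
\end{equation}

\begin{definition}[tensor classes]
A profile is a sequence $1=\eps_1\ge\eps_2\ge\dots\ge0$. For a profile $\eps$ and for $\alpha>1/2$, let
\[
\K(\eps)=\{T:\tau_{r-1}(T^v)\le\eps_r\},\qquad \K_\alpha=\{T:\sigma_i(T^v)\le i^{-\alpha}\},
\]
where the inequalities are required for all $r,i\ge1$ and all $v\ne\rt$.
\end{definition}

Tensors in $\K(\eps)$ satisfy $\|T\|\le1$ and $e_r(T)\le\sqrt\nu\,\eps_{r+1}$. Summing the tail of $i^{-2\alpha}$, and using the last inequality of \eqref{eq:weyl}, gives
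\begin{equation}\label{eq:classes}
2^{-\alpha}\K(\eps)\subset\K_\alpha\subset C_\alpha\K(\eps)\qquad\text{for }\eps_r=r^{1/2-\alpha}.
\end{equation}

We will split tensors by rank. Given $r$, let $L$ be the least integer $L\ge0$ such that $\M_{2^Lr}$ is the whole space. Then $L\le\Lambda$, and $D(2^jr)\ge2^j$ for $j<L$ by \eqref{eq:Dfacts}. Let $T_j$ be a best approximation of $T$ in $\M_{2^jr}$, and put $Z_j=T_{j+1}-T_j$. Then
\begin{equation}\label{eq:dyadic}
T=T_0+\sum_{j<L}Z_j,\qquad \|T_0\|\le\|T\|,\qquad Z_j\in\M_{2^{j+2}r},\qquad\|Z_j\|\le2e_{2^jr}(T).
\end{equation}

\begin{lemma}\label{lem:net}
Fix a node $u$ and the sizes of the cores in its subtree, with $p$ entries in total. Let $\mathcal F$ be the set of matrices $U_u$ produced by \eqref{eq:rec} from cores of spectral norm at most $1$. For $0<\xi\le1$ there is a net in $\mathcal F$, with at most $(3\nu/\xi)^p$ points, such that each $U\in\mathcal F$ is a net point plus at most $\nu$ elements of $(\xi/\nu)\mathcal F$. In particular, $U$ is within $\xi$ of the net in the spectral norm.
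\end{lemma}

\begin{proof}
Cover the unit ball of each core with radius $\xi/\nu$, using the volume bound, and replace the cores by net points one at a time. The recursion is linear in each core, and the elements of $\mathcal F$ have spectral norm at most $1$.
\end{proof}

\begin{lemma}\label{lem:rip}
Let $A^T$ be a Gaussian DRM of size $N\times m$, and let $t\ge CD(r)\log(2\nu)$. With probability at least $1-e^{-t}$, every $T\in\M_r$ satisfies $\|AT\|\le C(1+\sqrt{t/m})\|T\|$ and, if $m\ge Ct$, also $\|AT\|\ge\|T\|/2$.
\end{lemma}

\begin{proof}
The unit ball of $\M_r$ is a set $\mathcal F$ as in Lemma~\ref{lem:net}. Its net for $\xi=1/10$ has at most $e^t/2$ points. By Lemma~\ref{lem:gauss}(b) with $b=1$ and $h=0$, except with probability $e^{-t}$, the map $A$ changes the norm of each net point by a factor in $[1-\theta,1+\theta]$, where $\theta=(1+2\sqrt t)/\sqrt m$. The supremum $\beta$ of $\|AT\|$ over $\mathcal F$ then satisfies $\beta\le1+\theta+\beta/10$. If $\theta\le1/4$ and $\|T\|=1$, we get $\|AT\|\ge0.9(1-\theta)-\beta/10\ge1/2$.
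\end{proof}

\section{The worst-case error of deterministic streaming}\label{sec:limits}

For a set $\K$ of tensors, define
\[
c_m(\K)=\inf_{A,\Phi}\ \sup_{T\in\K}\|T-\Phi(AT)\|,
\]
where $A:\R^N\to\R^m$ is linear and $\Phi$ is an arbitrary map. If $\K=-\K$ and $Z\in\K\cap\ker A$, then $Z$ and $-Z$ have the same sketch. Every $\Phi$ therefore has error at least $\|Z\|$ on one of them.

\subsection{Linear sketches}

The tensor that we hide in the kernel is a single entry plus a small correction of high rank.

\begin{lemma}\label{lem:hide}
\begin{enumerate}
\item[(a)] For each node $v$, the set $\M_r$ contains a linear space spanned by $D_v(r)$ standard basis tensors.
\item[(b)] Let $\LL$ be spanned by $p$ standard basis tensors. Let $F\subset\LL$ have codimension at most $m$, and let $P$ be the orthogonal projector onto $\LL\cap F^\perp$. Then one of these basis tensors $u$ satisfies $\|Pu\|^2\le m/p$.
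\item[(c)] If $Z\in\M_r$ has norm at most $1$ and is within $\eps_r$ of $\M_1$, then $Z\in\K(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the children of $v$, and the complement of $v$, the \emph{branches} of $v$. In each branch keep $r$ multi-indices, or all of them if there are fewer. Keep all indices of the remaining modes of $v$. For every node $w\ne\rt$, either $w$ or its complement lies inside one branch. A tensor supported on the kept indices therefore has at most $r$ nonzero rows, or at most $r$ nonzero columns, in $T^w$.

(b) The sum of $\|Pu\|^2$ over the basis is the trace of $P$.

(c) For $2\le i\le r$ we have $\tau_{i-1}(Z^w)\le\tau_1(Z^w)\le\eps_r\le\eps_i$. For $i>r$ the tail vanishes.
\end{proof}

\begin{proposition}\label{prop:gauss}
Let $A^T$ be a Gaussian DRM with $m\ge CD(2r)\log(2\nu)$ columns. With probability at least $0.9$, the following holds for all tensors $T$. Any minimizer $\widehat T$ of $\|A(T-S)\|$ over $S\in\M_r$ satisfies
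\[
\|T-\widehat T\|\le C\sum_{j<L}\Big(1+\sqrt{D(2^{j+2}r)\log(2\nu)/m}\Big)\,e_{2^jr}(T).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:rip} to $\M_{2r}$, and to each $\M_{2^{j+2}r}$ with $t=CD(2^{j+2}r)\log(2\nu)\ge C2^j$. The failure probabilities sum to at most $0.1$. A minimizer exists because $A$ is bounded below on the closed set $\M_r$. With \eqref{eq:dyadic},
\begin{equation}\label{eq:lsq}
\|T_0-\widehat T\|\le2\|A(T_0-\widehat T)\|\le4\|A(T-T_0)\|\le4\sum_{j<L}\|AZ_j\|.
\end{equation}
Insert the upper bounds on $\|AZ_j\|$ and add $\|T-T_0\|=e_r(T)$.
\end{proof}

\begin{remark}\label{rem:random}
If $T$ is fixed before $A$ is drawn, then $\mathbb E\|A(T-T_0)\|^2=e_r(T)^2$. By \eqref{eq:lsq} and Markov's inequality, $\|T-\widehat T\|\le17e_r(T)$ with probability at least $0.8$. Thus randomized sketches converge on $\K_\alpha$ for every $\alpha>1/2$.
\end{remark}

\begin{theorem}[worst-case error of linear sketches]\label{thm:width}
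For every index tree, every profile $\eps$ and every $m\ge1$, the following holds, with $w_m$ as in \eqref{eq:w} and $\sup\emptyset=0$.
\begin{enumerate}
\item[(a)] If $D_v(r)\ge2m$, then $c_m(\K(\eps))\ge\min\{1,\eps_r\sqrt{D_v(r)/m}\}/\sqrt2$. In particular,
\[
c_m(\K(\eps))\ge w_{2\nu m}/\sqrt2.
\]
\item[(b)] If $m'\ge C4^\Delta m\log(2\nu)$, then $c_{m'}(\K(\eps))\le C\sqrt\nu\,\Lambda\,w_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\LL$ be the space of Lemma~\ref{lem:hide}(a), of dimension $p=D_v(r)$. Apply part (b) of that lemma to $F=\LL\cap\ker A$. Put $c=\min\{1,\eps_r\sqrt{p/m}\}$ and $Z=c(u-Pu)$. Then $AZ=0$ and $c/\sqrt2\le\|Z\|\le1$. Also $\|Z-cu\|\le\eps_r$, so $Z\in\K(\eps)$ by part (c). For the second claim, take $v$ with $D_v(r)\ge D(r)/\nu$.

(b) If $w_m=1$, which includes the case $m\le D(1)$, return zero. If $m>D(r)$ for all $r$, then $m>N$ and we store the tensor. Otherwise choose $r\ge1$ with $D(r)<m\le D(r+1)$, and apply Proposition~\ref{prop:gauss} with $m'$ measurements. By \eqref{eq:Dfacts}, the $j$th term of its bound is at most
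\[
\big(1+\sqrt{D(2^jr)/m}\big)\sqrt\nu\,\eps_{2^jr+1}\le2\sqrt\nu\,\eps_{2^jr+1}\sqrt{D(2^jr+1)/m}\le2\sqrt\nu\,w_m.
\]
There are at most $\Lambda$ terms.
\end{proof}

Part (a) also holds when each measurement may depend on the earlier values. It suffices to apply it to the measurements chosen for the zero tensor.

\subsection{Arbitrary streaming algorithms}

A deterministic method need not be linear. For example, it could keep a network and round it after each update. We model such a method as a deterministic automaton with at most $2^s$ states, where $s\ge1$ is an integer. Each update adds $\pm\delta$ to one entry, and the output is a function of the final state. Streams may have any length. Accuracy is required only when the sum of the whole stream lies in the class. The transition and output maps are arbitrary and do not count as memory.

\begin{theorem}\label{thm:stream}
Suppose that $D_v(r)\ge8s$ and $0<\delta\le\eps_rN^{-2}$. For every such automaton there is a stream, with sum in $\K(\eps)$, on which the error is at least $\frac18\min\{1,\eps_r\sqrt{D_v(r)/s}\}$.
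\end{theorem}

\begin{proof}
We only update entries in the space $\LL$ of Lemma~\ref{lem:hide}(a), of dimension $p=D_v(r)$. Measured in units of $\delta$, a stream $x$ has a sum $\Sigma x\in\mathbb Z^p$. Write $ox$ for the state reached from the state $o$ by reading $x$.

\emph{A lattice.} There are finitely many states, so some stream of sum zero leads from the initial state to a state $o$ with this property: for each $y$ with $\Sigma y=0$ there is $y'$ with $\Sigma y'=0$ and $oyy'=o$. Put $\Gamma=\{\Sigma x:ox=o\}$. This set is closed under addition.

Suppose that $ox=oy$. Choose $z$ with $\Sigma z=-\Sigma y$, and then $z'$ of sum zero with $oyzz'=o$. Then $oxzz'=o$, and so $\Sigma x-\Sigma y\in\Gamma$. Taking $x$ empty shows that $\Gamma$ is a group. It also follows that among more than $2^s$ integer vectors, two differ by an element of $\Gamma$.

\emph{A subspace.} Let $F$ be the real span of $\Gamma\cap\{0,\pm1\}^p$. Its codimension is at most $s$. Otherwise there would be $s+1$ basis vectors that are independent modulo $F$. Two of their $2^{s+1}$ subset sums would differ by an element of $\Gamma\cap\{0,\pm1\}^p\subset F$, a contradiction.

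\emph{The hidden tensor.} Let $u$ and $P$ be given by Lemma~\ref{lem:hide}(b). Put $\beta=\sqrt{s/p}\le8^{-1/2}$ and $c=\frac12\min\{1,\eps_r/\beta\}$. Expand $c(u-Pu)/\delta$ in a basis of $F$ taken from $\Gamma\cap\{0,\pm1\}^p$, and round the coefficients. This gives $Z\in\delta\Gamma$ with
\[
\|Z-c(u-Pu)\|\le\tfrac12\delta p^{3/2}\le\tfrac12\eps_r\beta\le c\beta.
\]
Hence $\|Z-cu\|\le2c\beta\le\eps_r$ and $c/4\le\|Z\|\le1$. By Lemma~\ref{lem:hide}(c), $\pm Z\in\K(\eps)$. Both $Z$ and $-Z$ are sums of streams that end in the state $o$, so the error on one of them is at least $c/4$.
\end{proof}

Conversely, the sketch of Proposition~\ref{prop:gauss} fits this model with $O(m\log(mN/\delta))$ bits, for $\delta\le1$. Rounding the entries of $A$ to multiples of $(mN)^{-1/2}/10$ changes $A$ by at most $1/20$ in norm, which only affects the constants. For $\|T\|\le1$ the sketch is then, up to scaling, an integer vector with entries bounded by $\mathrm{poly}(mN)/\delta$. It can be accumulated modulo an integer of that size.

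\subsection{Algebraic decay}

Let $n=\max_v\hat n_v$, so that $D(r)\le\nu nr^\Delta$. Let $r_*$ be the largest integer such that some node has $\Delta$ branches of dimension at least $r_*$. That node satisfies $D_v(r)\ge r^\Delta$ for $r\le r_*$. For tensor trains with $d\ge3$ and mode size $n$, we have $\Delta=2$ and $r_*=n^{\lfloor(d-1)/2\rfloor}$. For complete binary trees with $d\ge4$ leaves, we have $\Delta=3$ and $r_*\ge n^{d/4}$.

\begin{corollary}[the threshold]\label{cor:threshold}
Let $\alpha>1/2$.
\begin{enumerate}
\item[(a)] If $\alpha>(\Delta+1)/2$ and $m\ge C4^\Delta\nu nr^\Delta\log(2\nu)$, then $c_m(\K_\alpha)\le C_{\alpha,\Delta}\sqrt\nu\,r^{1/2-\alpha}$. If $\alpha=(\Delta+1)/2$, the same holds with an additional factor $\Lambda$.
\item[(b)] If $2m\le r_*^\Delta$, then $c_m(\K_\alpha)\ge m^{-(\alpha-1/2)/\Delta}/C_\alpha$. Thus the exponent in (a) is optimal.
\item[(c)] If $\alpha<(\Delta+1)/2$, then every linear sketch with at most $r_*^{\Delta+1-2\alpha}/8$ measurements has worst-case error at least $2^{-\alpha-3}$ on $\K_\alpha$. So does every deterministic automaton with at most that many bits, provided $\delta\le2^{-\alpha}N^{-\alpha-2}$.
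\end{enumerate}
\end{corollary}

\begin{proof}
We use \eqref{eq:classes} throughout. For (a), the $j$th term in Proposition~\ref{prop:gauss} is at most $C_\alpha\sqrt\nu\,2^{j\Delta/2}(2^jr)^{1/2-\alpha}$. For (b), apply Theorem~\ref{thm:width}(a) with $r=\lceil(2m)^{1/\Delta}\rceil$. For (c), apply Theorems~\ref{thm:width}(a) and~\ref{thm:stream} with $r=r_*$, noting that $\eps_r^2D_v(r)\ge r_*^{\Delta+1-2\alpha}$.
\end{proof}

\section{Tree tensor network Nystr\"om approximation with fixed DRMs}\label{sec:alg}

Proposition~\ref{prop:gauss} requires a global minimization over $\M_r$, for which no efficient method is known. We now replace it by a method built from the core matrices $Y^TT^vX$ of TTNN.

One core matrix per node is not enough, because a tensor that depends on the DRMs can make it vanish or blow up. We therefore store many independent core matrices, of all dyadic sizes. A core matrix of size proportional to $\ell$ will control the singular values with index near $\ell$. Spoiling it costs about $\ell^2$ degrees of freedom. With many more than $D(r)/\ell^2$ copies, no tensor of rank $r$ can spoil most of them. We use only the range of each core matrix, so the spoiled ones have bounded influence.

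The inputs are a rank $r$ and a number $D_0\ge D(r)$. With absolute constants $C_1$ and $C_2$ fixed in section~\ref{sec:error}, put
\[
\lambda=\lceil C_1\nu^2\Lambda\rceil,\qquad
\kappa=\lceil C_2\Lambda(2\lambda+2)^\Delta D_0\rceil,\qquad
\rho_v=\min\{2r,N_v,N/N_v\}.
\]
A \emph{scale} at $v\ne\rt$ is a number $h\in\{0,1,2,4,8,\dots\}$ with $16h+1\le\rho_v$. For each scale we write $\ell=h+1$ and $J=\lceil\kappa/\ell^2\rceil$.

\medskip\noindent\textbf{Sketch phase.} All DRMs are Gaussian and independent. They are drawn once and then kept.
\begin{itemize}
\item For each $v\ne\rt$, each scale and each $j=1,\dots,J$, store $Y_j^TT^vX_j$. Here $X_j$ has $600\ell$ columns and $Y_j$ has $\lambda\ell$ columns.
\item Store $AT$, where $A^T$ has $\kappa$ columns.
\end{itemize}

\noindent\textbf{Recovery phase.} Start from $\widehat T=0$ and repeat the following steps $q$ times. The sketch of the residual $R=T-\widehat T$ is known by linearity.
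\begin{enumerate}
\item Visit the nodes from the leaves upward, and set $W_v=I_{\hat n_v}\otimes\bigotimes_c\widehat U_c$.
\item At $v\ne\rt$, for each scale, let $Q_j$ be an orthonormal basis of the range of $\Omega_j=Y_j^TR^vX_j$. Form
\[
G=W_v^T\,[\,Y_1Q_1,\dots,Y_JQ_J\,].
\]
Keep the $\lambda\ell$ leading left singular vectors of $G$, or a full basis if $G$ has at most $\lambda\ell$ rows. Let $\widehat U_v$ be $W_v$ times an orthonormal basis of the span of the vectors kept at all scales.
\item At the root, let $\widehat R$ minimize $\|A(R-S)\|$ over $S$ in the range of $W_{\rt}$.
\item Replace $\widehat T$ by $\trunc_r(\widehat T+\widehat R)$.
\end{enumerate}

The values of $\ell$ at a node sum to at most $\rho_v$, so $\widehat U_v$ has at most $\lambda\rho_v$ columns. By \eqref{eq:Dfacts} we have $\ell^2\le4D(r)\le\kappa$, so each scale stores at most $C\lambda\kappa$ numbers. The sketch therefore has size
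\begin{equation}\label{eq:size}
m\le C\nu\Lambda\lambda\kappa\le(C\nu\Lambda)^{2\Delta+3}D_0.
\end{equation}
If its size would exceed $N$, we store $T$ instead and return $\trunc_r(T)$. Each iteration uses only matrix products, SVDs and one linear least squares problem. In exact arithmetic its cost is polynomial in $N$.

\section{Error analysis}\label{sec:error}

The main task is to bound the effect of the components $Z_j$ in \eqref{eq:dyadic}, which have far more parameters than the sketch. We allow them to be of low rank with respect to other trees, since this is needed in Corollary~\ref{cor:fast}(c).

Fix $1\le L\le\Lambda$, weights $\omega_i\ge1$ and sets $\ZZ_i$, for $0\le i<L$. Each $\ZZ_i$ is a set of the form $\M_{r_i}$ for some index tree on the same modes. We assume that its parameter count is at most $4^\Delta\omega_iD_0$. Let $\gamma=1/2$ if the tree used by the algorithm has height one, and let $\gamma=1$ otherwise. For $Z_i\in\ZZ_i$ we write
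\[
Z=\sum_{i<L}Z_i,\qquad \zeta=\Lambda^2\sum_{i<L}\omega_i^\gamma\|Z_i\|.
\]

\subsection{Probabilistic analysis of the DRMs}

For $k\le\lambda\rho_v$, let $\PP_v(k)$ be the set $\mathcal F$ of Lemma~\ref{lem:net} with $k$ columns at $v$ and $\min\{\lambda\rho_w,N_w\}$ columns at each node $w$ below $v$. It contains every matrix $W_vP'$ that the algorithm can produce, where $P'$ has $k$ orthonormal columns. Its cores have at most $(2\lambda)^\Delta D(r)$ entries.

\begin{lemma}\label{lem:good}
Let $C_1$ and $C_2$ be large enough, and suppose that the sketch has size at most $N$. With probability at least $0.9$, the following holds at every $v\ne\rt$ and every scale $h$, where $k=16h+1$. The constants $C$ do not depend on $C_1$ or $C_2$.
\begin{enumerate}
\item[(P1)] For all $P\in\PP_v(\lambda\ell)$ and all $Q_j$ with at most $600\ell$ orthonormal columns,
\[
\sum_j\|P^TY_jQ_j\|^2\le CJ\ell.
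\]
\item[(P2)] For all $M\in\M_{2r}$ and $P\in\PP_v(k)$, fewer than $J/10$ indices $j$ violate one of
\begin{align}
\|Y_j^TM^vX_j\|_{[3h]}&\le C\|M\|/\sqrt\ell,\label{eq:p2a}\\
\|P^TY_j\|_{[h]}&\le C,\label{eq:p2b}\\
\|P^T(Y_jY_j^T-I)M^vX_j\|_{[4h]}&\le C\|M\|/\sqrt{\lambda\ell},\label{eq:p2c}\\
\sigma_k(P^TM^v)&\le2\|P^TM^vX_j\|_{[15h]}+C\|M\|/\sqrt{\lambda\ell}.\label{eq:p2d}
\end{align}
\item[(P3)] For all $Z_i\in\ZZ_i$, fewer than $J/10$ indices $j$ violate $\|Y_j^TZ^vX_j\|_{[3h]}\le C\zeta/\sqrt\ell$.
\item[(P4)] We have $\|S\|/2\le\|AS\|\le C\|S\|$ for all $S\in\M_{(2\lambda+2)r}$, and $\|AZ\|\le C\zeta$ for all $Z_i\in\ZZ_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reduction to nets.} The number of DRMs and all their dimensions are at most $CN$, and $\lambda\ell\le N$. With probability at least $0.99$, every DRM therefore has spectral norm at most $C\sqrt N$.

Take the nets of Lemma~\ref{lem:net} with $\xi=N^{-4}$, for the sets $\PP_v$ and for the unit balls of $\M_{2r}$ and of the $\ZZ_i$. Normalize $M$ and each $Z_i$. Replacing them and $P$ by net points changes each matrix in (P1)--(P3) by at most $CN^{-5/2}$ in the spectral norm. For $Y_j^TZ_i^vX_j$ the same holds in the Frobenius norm. The right-hand sides absorb these changes, so it suffices to treat net points.

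For large $C_2$, the nets of $\PP_v$ and $\M_{2r}$ have at most $e^{\kappa/4}$ points each, and that of $\ZZ_i$ has at most $e^{\omega_i\kappa/2}$ points. We show below that the failure probability for fixed net points is at most $e^{-\kappa}$ in (P1) and (P2), and at most $e^{-\omega_i\kappa}$ in (P3). There are at most $C\Lambda^3$ triples $(v,h,i)$ and $\kappa\ge C_2\Lambda$, so a union bound finishes the proof.

\emph{(P1).} Let $f_j$ be the Euclidean norm of the $600\ell$ largest singular values of $Y_j^TP$. Then $\|P^TY_jQ_j\|\le f_j$. Since $P$ is a contraction with $\lambda\ell$ columns, $\mathbb E\|Y_j^TP\|_2^2\le5$. Hence $(\sum_jf_j^2)^{1/2}$ has mean at most $C\sqrt{J\ell}$. It is $(\lambda\ell)^{-1/2}$-Lipschitz in the underlying standard Gaussian variables. Except with probability $e^{-\kappa}$, it exceeds its mean by at most $\sqrt{2\kappa/(\lambda\ell)}\le\sqrt{2J\ell}$.

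\emph{(P2).} Let $\|M\|\le1$, fix $j$, and apply Lemma~\ref{lem:gauss} with $t=30\ell^2$. Part (a), used twice, gives
\[
\tau_h(M^vX_j)\le2,\qquad\tau_{2h}(Y_j^TM^vX_j)\le4.
\]
By \eqref{eq:weyl}, this implies \eqref{eq:p2a} and also $\|M^vX_j\|_{[2h]}\le2/\sqrt\ell$.

Next condition on $X_j$. Let $E$ be an orthonormal basis of the span of the columns of $P$ and $M^vX_j$. It has at most $616\ell$ columns. Part (b), with $\theta\le C/\sqrt\lambda\le1$, gives
\[
\|E^TY_j\|_{[h]}\le2,\qquad\|E^TY_jY_j^TE-I\|_{[2h]}\le C/\sqrt\lambda.
\]
These imply \eqref{eq:p2b} and \eqref{eq:p2c}.

Finally, write the SVD $P^TM^v=O\Sigma V^T$, where $V$ has $k\le16\ell$ orthonormal columns. Part (b) applies to $X_j^TV$ with $\theta\le(4+\sqrt{60})/\sqrt{600}<1/2$. Thus $\sigma_{k-h}(V^TX_j)\ge1/2$. Since $k-h=15h+1$, this gives \eqref{eq:p2d}.

Each $j$ fails with probability at most $10e^{-30\ell^2}$, independently of the others. By \eqref{eq:majority}, the probability that at least $J/10$ of them fail is at most $e^{-\ell^2J}\le e^{-\kappa}$.

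\emph{(P3).} Put $h'=\lfloor h/L\rfloor$, so that $h'+1\ge\ell/L$. Fix $i$, let $\|Z_i\|\le1$, and apply Lemma~\ref{lem:gauss}(a) with $h'$ and $t=60L\omega_i\ell^2$. The factor in that lemma is at most $2L\sqrt{\omega_i}$ for both $X_j$ and $Y_j$. Two applications give
\begin{equation}\label{eq:twosides}
\tau_{2h'}(Y_j^TZ_i^vX_j)\le4L^2\omega_i,
\end{equation}
except with probability $2e^{-t}$. By \eqref{eq:majority}, the probability that at least $J/(20L)$ indices fail is at most $e^{-\omega_i\ell^2J}\le e^{-\omega_i\kappa}$.

For a tree of height one we can save the factor that comes from $Y_j$. Here $v$ is a leaf, so $D(r)\ge N_v\rho_v/2\ge N_v\ell/2$. Therefore
\[
J\lambda\ell\ge\kappa/\ell\ge C_2\Lambda N_v/2.
\]
The matrix $[Y_1,\dots,Y_J]$ has $N_v$ rows and $J\lambda\ell$ columns. Its spectral norm is thus at most $3\sqrt J$, except with probability $e^{-C_2\Lambda/4}$. This event does not involve the net point. On it, Markov's inequality shows that fewer than $J/(20L)$ indices violate $\|Y_j^TZ_i^v\|\le C\sqrt L$. Now condition on the $Y_j$ and apply Lemma~\ref{lem:gauss}(a) to $X_j$ only. With at most the same failure probability as before, fewer than $J/(10L)$ indices violate
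\begin{equation}\label{eq:oneside}
\tau_{h'}(Y_j^TZ_i^vX_j)\le CL^{3/2}\sqrt{\omega_i}.
\end{equation}

In both cases we rescale and sum over $i$, using \eqref{eq:weyl} and $2h'L\le2h$. This gives $\tau_{2h}(Y_j^TZ^vX_j)\le C\zeta$ with fewer than $J/10$ exceptions, and (P3) follows from \eqref{eq:weyl}.

\emph{(P4).} Apply Lemma~\ref{lem:rip} to $\M_{(2\lambda+2)r}$ with $t=\kappa/C$, and to each $\ZZ_i$ with $t=\omega_i\kappa$.
\end{proof}

\subsection{Deterministic analysis of the recovery phase}

From now on we assume (P1)--(P4). No further randomness is used.

\begin{lemma}\label{lem:node}
Suppose that the residual is $R=M+Z$ with $M\in\M_{2r}$. For every $v\ne\rt$, the matrix $H_v=(W_vW_v^T-\widehat U_v\widehat U_v^T)M^v$ satisfies
\[
\|H_v\|\le C\sqrt\Lambda\,\big(\|M\|/\sqrt\lambda+\zeta\big).
\]
\end{lemma}

\begin{proof}
Put $\mu=\|M\|/\sqrt\lambda+\zeta$. We first show that, for each scale $h$ and $k=16h+1$,
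\begin{equation}\label{eq:scale}
\sigma_k(H_v)\le C\mu/\sqrt\ell.
\end{equation}
We may assume $\sigma_k(H_v)>0$. Then $G$ has more than $\lambda\ell$ rows. Apply (P1) to $W_v$ times the $\lambda\ell$ leading left singular vectors of $G$. This gives
\[
\sigma_{\lambda\ell}(G)^2\le CJ/\lambda.
\]

Let $P$ contain the $k$ leading left singular vectors of $H_v$. Then $P=W_vP'$, where the columns of $P'$ are orthogonal to all kept vectors. Hence $P\in\PP_v(k)$ and $\sigma_k(P^TM^v)=\sigma_k(H_v)$. Moreover,
\[
\sum_j\|P^TY_jQ_j\|^2=\|P'^TG\|^2\le k\,\sigma_{\lambda\ell}(G)^2\le CJ\ell/\lambda.
\]
Fewer than $J/2$ terms of this sum exceed twice the average. So there is an index $j$ that satisfies the inequalities of (P2) and (P3), and for which
\[
\|P^TY_jQ_j\|_{[h]}\le\|P^TY_jQ_j\|/\sqrt\ell\le C/\sqrt\lambda.
\]
For this $j$, since $\Omega_j=Q_jQ_j^T\Omega_j$, we have
\[
P^TM^vX_j=(P^TY_jQ_j)(Q_j^T\Omega_j)-(P^TY_j)(Y_j^TZ^vX_j)-P^T(Y_jY_j^T-I)M^vX_j.
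\]

We bound the three terms with \eqref{eq:weyl}. By \eqref{eq:p2a} and (P3), $\|\Omega_j\|_{[6h]}\le C(\|M\|+\zeta)/\sqrt\ell$. The first term is therefore at most $C\mu/\sqrt\ell$ in $\|\cdot\|_{[7h]}$. The second obeys the same bound in $\|\cdot\|_{[4h]}$, by \eqref{eq:p2b} and (P3). So does the third, by \eqref{eq:p2c}. Thus $\|P^TM^vX_j\|_{[15h]}\le C\mu/\sqrt\ell$, and \eqref{eq:p2d} gives \eqref{eq:scale}.

The matrix $H_v$ has rank at most $\rho_v$. For $i\le\rho_v$, the largest scale with $16h+1\le i$ has $\ell\ge i/32$. Hence $\sigma_i(H_v)^2\le C\mu^2/i$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:iteration}
With probability at least $0.9$ over the DRMs, the following holds for all $T_0\in\M_r$ and all $Z_i\in\ZZ_i$. After $q$ iterations on the sketch of $T=T_0+Z$,
\[
\|T_0-\widehat T\|\le2^{-q}\|T_0\|+C\nu\Lambda^{5/2}\sum_{i<L}\omega_i^\gamma\|Z_i\|.
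\]
\end{proposition}

\begin{proof}
If the whole tensor is stored, this follows from \eqref{eq:hsvd}. Otherwise assume (P1)--(P4) and consider one iteration. The residual is $M+Z$, with $M=T_0-\widehat T\in\M_{2r}$.

The projector $W_vW_v^T$ is the product of the commuting orthogonal projectors $\widehat U_c\widehat U_c^T$. Therefore
\[
\|(I-W_vW_v^T)M^v\|^2\le\sum_c\|(I-\widehat U_c\widehat U_c^T)M^c\|^2
=\sum_c\Big(\|(I-W_cW_c^T)M^c\|^2+\|H_c\|^2\Big).
\]
Let $M'$ be the orthogonal projection of $M$ onto the range of $W_{\rt}$. Induction from the leaves gives
\[
\|M-M'\|^2\le\sum_{v\ne\rt}\|H_v\|^2.
\]
The range of $W_{\rt}$ lies in $\M_{2\lambda r}$. By (P4) and the minimality of $\widehat R$,
\[
\|\widehat R-M'\|\le2\|A(\widehat R-M')\|\le4\|A(R-M')\|\le C\big(\|M-M'\|+\zeta\big).
\]
With Lemma~\ref{lem:node} we obtain $\|M-\widehat R\|\le C\sqrt{\nu\Lambda}\,(\|M\|/\sqrt\lambda+\zeta)$.

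The left-hand side is the distance from $\widehat T+\widehat R$ to $T_0\in\M_r$. By \eqref{eq:hsvd}, truncation increases it by a factor of at most $1+\sqrt\nu$. The new error is thus at most $C\nu\sqrt\Lambda\,(\|M\|/\sqrt\lambda+\zeta)$. For large $C_1$ this is at most $\|M\|/2+C\nu\sqrt\Lambda\,\zeta$. Iterating from $M=T_0$ proves the claim.
\end{proof}

\begin{theorem}[accuracy for all tensors]\label{thm:alg}
Let $r\ge1$ and $D_0\ge D(r)$. The sketch of section~\ref{sec:alg} has size at most $(C\nu\Lambda)^{2\Delta+3}D_0$. With probability at least $0.9$ over the DRMs, the following holds for all tensors $T$ simultaneously. After $q$ iterations the output $\widehat T\in\M_r$ satisfies
\[
\|T-\widehat T\|\le2^{-q}\|T\|+C\nu\Lambda^{5/2}\sum_{j\ge0}\max\Big\{1,\frac{D(2^jr)}{D_0}\Big\}^{\gamma}e_{2^jr}(T),
\]
where $\gamma=1/2$ for trees of height one and $\gamma=1$ in general. At most $\Lambda$ terms of the sum are nonzero.
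\end{theorem}

\begin{proof}
The size is given by \eqref{eq:size}. Apply Proposition~\ref{prop:iteration} to the decomposition \eqref{eq:dyadic}, with $\ZZ_j=\M_{2^{j+2}r}$ and $\omega_j=\max\{1,D(2^jr)/D_0\}$. If the sum in \eqref{eq:dyadic} is empty, take $Z_0=0$. The condition on the parameter counts follows from \eqref{eq:Dfacts}.
\end{proof}

\subsection{Optimality}

In the next statement we omit the term proportional to $2^{-q}$. In parts (b) and (c), $n$ is as in Corollary~\ref{cor:threshold}.

\begin{corollary}\label{cor:fast}
There are fixed linear sketches, with recovery in time polynomial in $N$ and $q$, that have the following guarantees.
\begin{enumerate}
\item[(a)] For a tree of height one, any profile and any $m$: size at most $(C\nu\Lambda)^{2\Delta+3}m$, and error at most $C\nu^{3/2}\Lambda^{7/2}w_m$ on $\K(\eps)$.
\item[(b)] For any tree, any $\alpha\ge\Delta+1/2$ and any $r$: size at most $(C\nu\Lambda)^{2\Delta+3}\nu nr^\Delta$, and error at most $C_\alpha\nu^{3/2}\Lambda^{7/2}r^{1/2-\alpha}$ on $\K_\alpha$.
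\item[(c)] For tensor trains and complete binary trees with mode size $n$, any $\alpha\ge(\Delta+1)/2$ and $0<\eta\le1/2$: size at most $\exp\big(C_{\alpha,n}\sqrt{d\log(d/\eta)}\big)$, and error at most $\eta$ on $\K_\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Dispose of the trivial cases and choose $r$ as in the proof of Theorem~\ref{thm:width}(b). Take $D_0=m$. Each term of the sum in Theorem~\ref{thm:alg} is then at most $\sqrt\nu\,w_m$.

(b) Take $D_0=\nu nr^\Delta$. The $j$th term is at most $C_\alpha\sqrt\nu\,2^{j\Delta}(2^jr)^{1/2-\alpha}$.

(c) Let $2\le g\le d$ be a power of two. Split the modes into $g$ groups of at most $\lceil d/g\rceil$ modes, taking intervals for a tensor train and subtrees for a binary tree. A tensor in $\M_r$ has Tucker rank at most $r^2$ with respect to these groups. Run the algorithm on this Tucker tree, with rank $r^2$ and
\[
D_0=r^{2g}+g\,n^{\lceil d/g\rceil}r^2+4^\Delta\nu nr^\Delta.
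\]
Here $\nu$, $\Delta$ and $\M_r$ still refer to the original tree.

Apply Proposition~\ref{prop:iteration} to the decomposition \eqref{eq:dyadic} for the original tree, with $\omega_j=2^{j\Delta}$. The algorithm's tree has height one, so $\gamma=1/2$. Since $\alpha-1/2\ge\Delta/2$, the error is at most $C_\alpha\Lambda^5r^{1/2-\alpha}$. This is at most $\eta$ for some $r$ polynomial in $d/\eta$.

By \eqref{eq:size}, the logarithm of the sketch size is at most $C_n(g\log(dr)+d/g)$. Choose $g$ within a factor of two below $\sqrt{d/\log(dr)}$. If that quantity is less than $2$, store the whole tensor.
\end{proof}

Part (a) and Theorem~\ref{thm:width}(a) settle the Tucker format of fixed order $d$, up to factors polylogarithmic in the mode size $n$. For this tree $D(r)\asymp nr+r^d$ when $r\le n$, and $D(r)\asymp n^d$ when $r\ge n$. For $\eps_r=r^{1/2-\alpha}$, the supremum in \eqref{eq:w} is therefore attained, up to a constant, at the smallest admissible $r$ or at $r=n$. For $m\le n^d$ this gives
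\[
w_m\asymp\min\Big\{1,\ (n/m)^{\alpha-1/2}+m^{-(\alpha-1/2)/d}+n^{(d+1)/2-\alpha}m^{-1/2}\Big\},
\]
with constants that depend on $d$ and $\alpha$. The first two terms are the truncation error at the rank that $m$ parameters can hold. The third is the additional cost of fixing the sketch.

\section{Structured sketches}\label{sec:structured}

Our DRMs are dense. For rounding tensors that are already in TTN format, Bucci and Verzella \cite{BV} use Khatri--Rao DRMs, and \cite{KVV,CDF,CEMT} use DRMs in TT format. In these cases every measurement is an inner product with a tensor in $\M_\chi$ for a moderate $\chi$, and $\chi=1$ for Khatri--Rao DRMs. Such sketches cannot be fixed in advance under any algebraic decay, unless $m\chi$ is exponential in $d$.

\begin{theorem}\label{thm:structured}
Suppose that $A$ has $m\le N/2$ rows, each in $\M_\chi$. Then every recovery map has worst-case error at least $\min\{1,\eps_{m\chi+1}\sqrt{N/m}\}/\sqrt2$ on $\K(\eps)$. In particular, if $m\chi+1\le N^{1/(2\alpha)}$, its worst-case error on $\K_\alpha$ is at least $2^{-\alpha-1/2}$.
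\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hide}(b) with $\LL=\R^N$ and $F=\ker A$. The tensor $Pu$ is a combination of the rows of $A$, so $u-Pu\in\M_{m\chi+1}$. Conclude as in Theorem~\ref{thm:width}(a), and use \eqref{eq:classes} for the last claim.
\end{proof}

Even with dense DRMs, a core matrix $Y^TT^vX$ has a product structure. This explains the exponent $\gamma=1$ in Theorem~\ref{thm:alg}.

\begin{proposition}\label{prop:twosided}
Cut the edge above $v$. Suppose that each of the two parts contains a node with $\Delta$ branches whose intersections with that part have dimension at least $r$. Let $X$ and $Y$ be arbitrary matrices with at most $k$ columns each, where $k\le r^\Delta\min\{1/2,\eps_{r+1}\}$. Then some $Z\in\K(\eps)$ with $\|Z\|\ge1/2$ satisfies $Y^TZ^vX=0$.
\end{proposition}

\begin{proof}
Carry out the construction of Lemma~\ref{lem:hide}(a) in each part. This gives coordinate spaces $\LL_1$ and $\LL_2$ of dimension at least $r^\Delta$, such that $x_1\otimes x_2\in\M_r$ whenever $x_i\in\LL_i$. Apply Lemma~\ref{lem:hide}(b) to $\LL_1\cap\ker Y^T$ and to $\LL_2\cap\ker X^T$, and put
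\[
Z=u_1\otimes u_2-P_1u_1\otimes P_2u_2.
\]
Then $Y^TZ^vX=0$ and $Z\in\M_{r+1}$. The second term has norm $\beta\le k/r^\Delta$, and $\|Z\|^2=1-\beta^2$. Lemma~\ref{lem:hide}(c) completes the proof.
\end{proof}

Consider the middle edge of a tensor train, or an edge at the root of a complete binary tree. There $r$ can be taken exponential in $d$. For $\alpha<\Delta+1/2$ and large $d$, any fixed family of core matrices of polynomial total size at that edge vanishes on some tensor of constant norm in $\K_\alpha$. This is an obstacle for methods that rely on those core matrices. It is not a lower bound for all efficient algorithms.

\section{Conclusions}\label{sec:concl}

We have determined how much decay a deterministic streaming method needs in tree tensor network format. For trees of bounded degree, the best worst-case error is given by \eqref{eq:w} up to polylogarithmic factors in $N$. At fixed mode size, polynomial memory suffices exactly when $\alpha\ge3/2$ for tensor trains and $\alpha\ge2$ for complete binary trees. For slower decay the randomness of methods such as TTNN cannot be removed, even by nonlinear algorithms. With Khatri--Rao DRMs it cannot be removed under any algebraic decay.

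Nystr\"om core matrices of many sizes give polynomial-time recovery at the optimal rate, up to polylogarithmic factors. This holds for every decay in the Tucker format of fixed order, and for $\alpha\ge\Delta+1/2$ for tensor trains and complete binary trees. The constants are far too large for practical use, and we have not analyzed rounding errors.

Two questions remain. For deep trees and $(\Delta+1)/2\le\alpha<\Delta+1/2$, we do not know whether a sketch of polynomial size admits polynomial-time recovery. Proposition~\ref{prop:twosided} suggests that such a method would need a different kind of measurement. We also do not know an explicit construction of sketches with these guarantees.

\end{document}
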